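# Concave majorants and the integrality gap of strong relaxations for the robust knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the strong LP-relaxation of the robust knapsack problem of Bertsimas and Sim is nearly tight. Joung, Oh and Lee proved that three strong formulations share this relaxation, and observed that it closes most of the gap on their random instances. We show that the answer depends on the distribution of the deviations. Fix profits in $[0,1]$ and nominal weights, and draw the $n$ deviations independently from a distribution function $F$. The worst expected additive gap is then $\kappa(F)n+O(\sqrt n)$, where $\kappa(F)$ is the distance from $F$ to its least concave majorant on $[0,\infty)$. Hence the gap is sublinear for all data exactly when $F$ is concave. Unless the deviations vanish, the worst gap has order at least $n^{1/3}\log^{2/3}n$, and strongly concave $F$ with a bounded density on $[0,1]$ attain this order. For continuous versions of the five benchmark families with budget $\lceil\gamma n\rceil$, $0<\gamma\le1/10$, the closed gap tends to 100%. However, for the uncorrelated family and each $\gamma\in(0,1/4)$, there is an interval of capacities on which the gap divided by $\sqrt n$ has an almost surely positive limit law. There, branching on item variables needs $2^{\Omega(\sqrt n)}$ nodes with probability arbitrarily close to one.

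**Keywords:** Robust knapsack problem, Linear programming relaxations, Integrality gap, Least concave majorant, Probabilistic analysis

## 1 Introduction

The uncertainty model of Bertsimas and Sim (2003, 2004) protects a constraint against the deviation of a limited number of its coefficients. It is widely used because it has a compact linear reformulation. For binary variables, however, the linear programming (LP) relaxation of this reformulation can be weak.

The basic example is the robust knapsack problem (RKP). Each item $i\in N=\{1,\dots,n\}$ has a profit $p_i\ge0$, a nominal weight $\bar a_i\ge0$ and a deviation $d_i\ge0$. For a capacity $b\ge0$ and a budget $\Gamma\in\{1,\dots,n\}$, the problem is

$$
\text{(RKP)}\qquad z_{OPT}=\max\{p(X): X\subseteq N,\ f(X)\le b\},
$$

where $p(X)=\sum_{i\in X}p_i$ and

$$
f(X)=\sum_{i\in X}\bar a_i+\max_{R\subseteq X,\,|R|\le\Gamma}\ \sum_{i\in R}d_i .
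$$

Atamtürk (2006) gave two strong formulations that apply to RKP, and Joung and Park (2021) gave a third one based on submodularity. Joung, Oh and Lee (2023) proved that all three have the same LP bound, which we denote by $z_S$. They also tested five random families. For $\Gamma=5$ and $10$, this bound closed between 76.9% and 99.8% of the gap of the original reformulation on average. In all five families, the deviations are drawn uniformly from a range that starts at zero. This raises the question of whether the small gap $\Delta=z_S-z_{OPT}$ is due to the formulations or to the way the deviations are generated.

Random problems without uncertainty are well understood. Lueker (1982) bounded the expected gap of the uniform random knapsack problem by $O(\log^2n/n)$. Dyer and Frieze (1989) and Borst et al (2023) extended such bounds to a fixed number of constraints and to other distributions. Dey et al (2023) deduced that branch-and-bound is polynomial with good probability, and Dey et al (2026) studied a two-stage stochastic model. These results do not cover RKP, whose strong formulations have a growing number of constraints. We are not aware of a published probabilistic analysis of $\Delta$.

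In this paper, we first bound $\Delta$, for every instance, by the distance between counting functions of the deviations and their least concave majorants. This bound is tight up to an additive constant for unit profits and zero nominal weights. It yields the exact leading term of the worst expected gap for every distribution of the deviations, and the orders in Table 1. Next, we analyze continuous versions of the benchmark families. When $\Gamma$ is a small fixed fraction of $n$, concavity forces the closed gap to approach 100%. Even so, the uncorrelated family has a range of capacities in which $\Delta$ grows like $\sqrt n$, so the analogue of Lueker's theorem fails.

Some of our tools are known. Passing to an expected Lagrangian follows Meanti et al (1990). The distance between an empirical distribution function and its concave majorant is a classical subject in statistics. The rate in Theorem 7(iii) originates in the work of Kiefer and Wolfowitz (1976); see also Balabdaoui and Wellner (2007), and Durot and Tocquet (2003) for a regression model. Our contribution is to show that this distance governs the integrality gap of RKP.

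Section 2 describes the relaxations. Section 3 relates the gap to concave majorants, and Section 4 treats the benchmark families.

## 2 Relaxations of RKP

Let $y^+=\max\{y,0\}$, $p_{\max}=\max_ip_i$ and $w_i(u)=\bar a_i+(d_i-u)^+$. Bertsimas and Sim (2003) showed that

$$
f(X)=\min_{u\ge0}\Big\{\Gamma u+\sum_{i\in X}w_i(u)\Big\}. \tag{1}
$$

The LP-relaxation of their reformulation has the value

$$
z_D=\max\Big\{\boldsymbol p^T\boldsymbol x:\ \bar{\boldsymbol a}^T\boldsymbol x+\Gamma u+\sum_{i\in N}(d_ix_i-u)^+\le b,\ \boldsymbol x\in[0,1]^n,\ u\ge0\Big\}.
$$

The function $f$ is monotone and submodular. Its Lovász extension

$$
f^L(\boldsymbol x)=\int_0^1f(\{i:x_i>\theta\})\,d\theta
$$

is the maximum of the left-hand sides of the submodular inequalities (Edmonds, 1970; Lovász, 1983). Thus $f^L$ is polyhedral, convex, positively homogeneous and non-decreasing, and it agrees with $f$ at binary points.

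**Proposition 1** *(Joung, Oh and Lee, 2023) The LP-relaxations of the three strong formulations all project onto $\{\boldsymbol x\in[0,1]^n:f^L(\boldsymbol x)\le b\}$.*

We use Lagrangian forms of these bounds. For $\lambda,u\ge0$, let $c_i(\lambda,u)=p_i-\lambda w_i(u)$ and

$$
\begin{aligned}
L(\lambda,X)&=p(X)+\lambda(b-f(X)),\\
\Phi(\lambda,u)&=\lambda(b-\Gamma u)+\sum_{i\in N}c_i(\lambda,u)^+,\\
\Psi(\lambda,u)&=\lambda(b-\Gamma u)+\sum_{i\in N}\max_{x\in[0,1]}\big\{(p_i-\lambda\bar a_i)x-\lambda(d_ix-u)^+\big\}.
\end{aligned}
$$

Restricting $x$ to $\{0,1\}$ shows that $\Psi\ge\Phi$. By (1),

$$
L(\lambda,X)=\max_{u\ge0}\Big\{\lambda(b-\Gamma u)+\sum_{i\in X}c_i(\lambda,u)\Big\}. \tag{2}
$$

**Proposition 2** *We have*

$$
z_S=\min_{\lambda\ge0}\max_{X\subseteq N}L(\lambda,X)=\min_{\lambda\ge0}\max_{u\ge0}\Phi(\lambda,u),\qquad z_D=\min_{\lambda\ge0}\max_{u\ge0}\Psi(\lambda,u). \tag{3}
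$$

*Moreover, $z_B=\max_{u\ge0}\inf_{\lambda\ge0}\Phi(\lambda,u)$ satisfies $z_B-p_{\max}\le z_{OPT}\le z_B$.*

*Proof* The value $\boldsymbol p^T\boldsymbol x+\lambda(b-f^L(\boldsymbol x))$ is the average of $L(\lambda,X)$ over the level sets $X$ of $\boldsymbol x$. Hence its maximum over $[0,1]^n$ is $\max_XL(\lambda,X)$, which equals $\max_u\Phi(\lambda,u)$ by (2). LP duality now gives (3).

By (1), $z_{OPT}$ is the largest value, over $u\in[0,b/\Gamma]$, of the knapsack problem with weights $w_i(u)$ and capacity $b-\Gamma u$. The LP-relaxation of that problem has value $\inf_\lambda\Phi(\lambda,u)$ and an optimal solution with at most one fractional entry. For $u>b/\Gamma$, the infimum is $-\infty$. □

For a function $H$ on $[0,\infty)$ and $0\le y_1<y<y_2$, define

$$
D(H;y_1,y,y_2)=\frac{(y_2-y)H(y_1)+(y-y_1)H(y_2)}{y_2-y_1}-H(y).
$$

Let $\kappa(H)$ be the supremum of $D(H;y_1,y,y_2)^+$ over all such triples. For bounded $H$, this is the uniform distance between $H$ and its least concave majorant. In particular, $\kappa(H)=0$ if and only if $H$ is concave. Since $D$ is linear in $H$,

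$$
\kappa(H+H')\le\kappa(H)+\kappa(H'),\qquad \kappa(H)\le2\sup|H|. \tag{4}
$$

## 3 Integrality gap of the strong relaxation

For $S\subseteq N$, let $H_S(y)=|\{i\in S:d_i\le y\}|$. For $\lambda,\theta\ge0$, let

$$
S(\lambda,\theta)=\{i\in N:p_i-\lambda\bar a_i>\theta\}.
$$

These sets do not depend on the deviations, and they are empty for $\theta\ge p_{\max}$. For $\lambda>0$,

$$
c_i(\lambda,u)^+=\int_0^{(p_i-\lambda\bar a_i)^+}\mathbf 1\{d_i\le u+\theta/\lambda\}\,d\theta. \tag{5}
$$

Our main tool is the following deterministic bound, whose right-hand side involves neither $b$ nor $\Gamma$.

**Theorem 3** *For every instance of RKP,*

$$
\Delta\le p_{\max}+\sup_{\lambda>0}\int_0^{p_{\max}}\kappa\big(H_{S(\lambda,\theta)}\big)\,d\theta .
$$

*Proof* Let $\lambda$ attain the minimum for $z_S$ in (3). The function $\max_XL(\cdot,X)$ is convex and piecewise linear. Its active slopes at $\lambda$ are the values $b-f(X)$ of the maximizers $X$. If $\lambda=0$, then some maximizer is feasible and $\Delta=0$. So assume $\lambda>0$. Then there are maximizers $X^-$ and $X^+$ with $f(X^-)\le b\le f(X^+)$.

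Each $c_i(\lambda,u)$ is continuous and non-decreasing in $u$. Hence the sets

$$
A(u)=\{i:c_i(\lambda,u)>0\},\qquad B(u)=\{i:c_i(\lambda,u)\ge0\}
$$

grow with $u$. Let $u^-$ and $u^+$ be the smallest and the largest maximizer of $\Phi(\lambda,\cdot)$. If $X$ maximizes $L(\lambda,\cdot)$ and $u$ attains the maximum in (2), then $u$ maximizes $\Phi(\lambda,\cdot)$ and $A(u)\subseteq X\subseteq B(u)$. Applying this to $X^-$ and $X^+$ gives

$$
f(A(u^-))\le b\le f(B(u^+)).
$$

For $i\in B(u^+)\setminus A(u^-)$, let $t_i$ be the smallest $u\in[u^-,u^+]$ with $c_i(\lambda,u)\ge0$. Add these items to $A(u^-)$ one at a time, in non-decreasing order of $t_i$. Just after item $i$ is added, the current set lies between $A(t_i)$ and $B(t_i)$. By (2), every set $X$ in this chain therefore satisfies $L(\lambda,X)\ge\Phi(\lambda,u)$ for some $u\in[u^-,u^+]$.

Let $X$ be the first set in the chain with $f(X)\ge b$. Then $p(X)\ge L(\lambda,X)$, and either $X$ or its predecessor is feasible. Thus, for some $u\in[u^-,u^+]$,

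$$
\Delta\le p_{\max}+z_S-\Phi(\lambda,u).
$$

If $u$ is an endpoint, we are done. Otherwise, $z_S-\Phi(\lambda,u)=D(\Phi(\lambda,\cdot);u^-,u,u^+)$, because $\Phi(\lambda,u^\pm)=z_S$. Summing (5) over the items gives

$$
\Phi(\lambda,u)=\lambda(b-\Gamma u)+\int_0^{p_{\max}}H_{S(\lambda,\theta)}(u+\theta/\lambda)\,d\theta .
$$

The affine term does not contribute to $D$, and the integrand contributes at most $\kappa(H_{S(\lambda,\theta)})$ for each $\theta$. □

**Proposition 4** *Let $p_i=1$ and $\bar a_i=0$ for all $i$. If $0\le y_1<y<y_2$ and $b=\Gamma y$, then*

$$
\Delta\ge D(H_N;y_1,y,y_2)-\Gamma+1 .
$$

*Consequently, $\kappa(H_N)\le\sup_{b,\Gamma}\Delta\le\kappa(H_N)+1$.*

*Proof* A feasible set has at most $\Gamma-1$ items with $d_i>y$, so $z_{OPT}\le H_N(y)+\Gamma-1$. Write $y=(1-t)y_1+ty_2$, and let $\boldsymbol x^j$ be the indicator vector of $\{i:d_i\le y_j\}$. Then $f^L(\boldsymbol x^j)\le\Gamma y_j$, so $(1-t)\boldsymbol x^1+t\boldsymbol x^2$ is feasible for the strong relaxation. Its value is $(1-t)H_N(y_1)+tH_N(y_2)$, which proves the first claim. The second follows by taking $\Gamma=1$ and using Theorem 3. □

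**Example 1** Let $\boldsymbol d=(2,3,3,4,5,7)$, with unit profits and zero nominal weights. The least concave majorant of $H_N$ equals $y$ on $[0,5]$, and $\kappa(H_N)=2$. For $\Gamma=1$ and $b=2.9$, we have $z_{OPT}=H_N(2.9)=1$. Setting the first three variables to $29/30$ gives a relaxed solution of value $2.9$.

We now let the deviations be random. All distribution functions are regarded as functions on $[0,\infty)$.

**Theorem 5** *Fix $\boldsymbol p$ and $\bar{\boldsymbol a}$, and let $d_1,\dots,d_n$ be independent with distribution functions $F_1,\dots,F_n$. For an absolute constant $C$,*

$$
\mathbb E\sup_{b,\Gamma}\Delta\le\sum_{i\in N}p_i\,\kappa(F_i)+Cp_{\max}\sqrt n .
$$

*Proof* Let

$$
T=\sup_{\lambda,\theta,y}\Big|\sum_{i\in S(\lambda,\theta)}\big(\mathbf 1\{d_i\le y\}-F_i(y)\big)\Big| .
$$

By (4), $\kappa(H_S)\le\sum_{i\in S}\kappa(F_i)+2T$ for each $S=S(\lambda,\theta)$. Item $i$ belongs to $S(\lambda,\theta)$ only when $\theta<p_i$. Hence Theorem 3 gives

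$$
\sup_{b,\Gamma}\Delta\le p_{\max}+\sum_{i\in N}p_i\kappa(F_i)+2p_{\max}T .
$$

The sets $\{i\in S(\lambda,\theta):d_i\le y\}$ are cut out of the points $(p_i,\bar a_i,d_i)$ by intersections of two half-spaces. These intersections form a class of bounded VC dimension. For such a class and independent points, not necessarily identically distributed, the expected largest deviation of a count from its mean is $O(\sqrt n)$ (Pollard, 1990). Thus $\mathbb ET=O(\sqrt n)$. □

For independent deviations with a common distribution function $F$, define the worst expected gap as

$$
W_n(F)=\sup_{\boldsymbol p\in[0,1]^n,\ \bar{\boldsymbol a}\ge\mathbf 0}\ \mathbb E\sup_{b,\Gamma}\Delta .
$$

**Corollary 6** *For every $F$,*

$$
\kappa(F)\,n\le W_n(F)\le\kappa(F)\,n+C\sqrt n .
$$

*In particular, $W_n(F)=o(n)$ if and only if $F$ is concave on $[0,\infty)$.*

*Proof* The upper bound is Theorem 5. By Proposition 4, $W_n(F)\ge\mathbb E\kappa(H_N)\ge\kappa(\mathbb EH_N)=n\kappa(F)$. □

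Concavity means that, apart from a possible atom at zero, the deviations have a non-increasing density on $(0,\infty)$. The next theorem gives the range of possible orders in this case. Its constants may depend on $F$.

**Table 1** Worst expected gap of the strong relaxation

| Distribution function $F$ | Example | $W_n(F)$ |
|---|---|---|
| not concave | uniform on $[\alpha,1]$, $0<\alpha<1$, where $\kappa(F)=\alpha$ | $\kappa(F)n+O(\sqrt n)$ |
| concave, with an increasing linear piece | uniform on $[0,1]$ | $\Theta(\sqrt n)$ |
| strongly concave, bounded density on $[0,1]$ | density $2(1-y)$ | $\Theta(n^{1/3}\log^{2/3}n)$ |

**Theorem 7** *Let $F$ be concave with $F(0)<1$.*

*(i) If $F$ is affine and strictly increasing on some interval, then $W_n(F)=\Theta(\sqrt n)$.*

*(ii) In every case, $W_n(F)=\Omega(n^{1/3}\log^{2/3}n)$.*

*(iii) Suppose that $F$ has a bounded density $\rho$ supported on $[0,1]$, and that $\rho(y)-\rho(y')\ge c(y'-y)$ for some $c>0$ and all $0\le y\le y'\le1$. Then $W_n(F)=\Theta(n^{1/3}\log^{2/3}n)$.*

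*Proof* Recall that $W_n(F)\ge\mathbb E\kappa(H_N)$.

(i) Take equally spaced points $y_1<y<y_2$ in the interval. Then $D(H_N;y_1,y,y_2)$ is a sum of $n$ independent copies of a bounded, symmetric, non-degenerate variable. Its positive part has expectation $\Theta(\sqrt n)$. The upper bound is Corollary 6.

(ii) Choose an interval in $(0,\infty)$ on which the density is bounded above and away from zero. Place in it as many consecutive blocks of length $2h$ as possible, where $h=\varepsilon(\log n/n)^{1/3}$. The constants below do not depend on $\varepsilon$.

The density is monotone, so it varies by $O(h)$ on at least half of the blocks. We keep only these blocks. A deviation that falls in a kept block lies in its right half with a probability $q\in[1/2-C_1h,\,1/2]$. With probability tending to one, the number $M$ of deviations in each block lies in $[c_1nh,\,C_2nh]$.

Given these numbers, the counts $Y$ in the right halves are independent binomial variables. By the standard lower estimate for binomial tails, there is a constant $c_2>0$ such that, for large $n$,

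$$
\Pr\big[Y\ge Mq+c_2\sqrt{M\log n}\big]\ge n^{-1/10}.
$$

There are more than $n^{1/4}$ kept blocks. With probability tending to one, this event therefore occurs in one of them. At the endpoints and the midpoint of that block,

$$
D=Y-\frac M2\ge c_2\sqrt{c_1nh\log n}-C_1C_2nh^2=\big(c_2\sqrt{c_1\varepsilon}-C_1C_2\varepsilon^2\big)n^{1/3}\log^{2/3}n .
$$

The coefficient is positive for small $\varepsilon$.

(iii) Only the upper bound remains. Fix $\boldsymbol p$ and $\bar{\boldsymbol a}$. There are $O(n^2)$ distinct sets $S=S(\lambda,\theta)$, since they are cut out by half-planes. Apply Bernstein's inequality to each such $S$ and each interval with endpoints in $n^{-1}\mathbb Z\cap[0,1]$, and round the endpoints of other intervals. With probability at least $1-1/n$, all these $S$ and all intervals $I\subseteq[0,1]$ satisfy

$$
\Big||\{i\in S:d_i\in I\}|-|S|\int_I\rho\Big|\le C_3\big(\sqrt{|S||I|\log n}+\log n\big). \tag{6}
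$$

Since $H_S$ is non-decreasing and constant beyond $1$, it suffices to consider triples with $y_2\le1$. Put $h_1=y-y_1$, $h_2=y_2-y$ and $h=\min\{h_1,h_2\}$. Then

$$
D(H_S;y_1,y,y_2)=\frac{h_1\big(H_S(y_2)-H_S(y)\big)-h_2\big(H_S(y)-H_S(y_1)\big)}{h_1+h_2}.
$$

The assumption on $\rho$ gives $D(F;y_1,y,y_2)\le-ch_1h_2/2\le-ch^2/2$. Also, $h_1\sqrt{h_2}+h_2\sqrt{h_1}\le2(h_1+h_2)\sqrt h$. Hence (6) yields

$$
D(H_S;y_1,y,y_2)\le-\tfrac c2|S|h^2+2C_3\sqrt{|S|h\log n}+C_3\log n .
$$

The maximum of the right-hand side over $h\ge0$ is $O(|S|^{1/3}\log^{2/3}n+\log n)$. Now apply Theorem 3. The exceptional event adds at most $1$ to the expectation, because $\Delta\le n$. □

## 4 Results for the benchmark families

We consider continuous versions, divided by 100, of the families tested by Joung, Oh and Lee (2023). Items are independent copies of a triple $(p,\bar a,d)$.

- UN: $\bar a$ and $p$ are independent and uniform on $[0,1]$.
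- WC: $\bar a$ is uniform on $[0,1]$, and $p$ is uniform on $[(\bar a-0.1)^+,\bar a+0.1]$.
- SC: $\bar a$ is uniform on $[0,1]$, and $p=\bar a+0.1$.
- IC: $p$ is uniform on $[0,1]$, and $\bar a=\min\{1,p+0.1\}$.
- SS: $\bar a$ is uniform on $[0,1]$, and $p=\bar a$.

Given $(p,\bar a)$, the deviation $d$ is uniform on $[0,1-\bar a]$. Its conditional distribution function is concave. Thus Theorem 5 gives

$$
\mathbb E\sup_{b,\Gamma}\Delta=O(\sqrt n) \tag{7}
$$

for all five families.

From now on, $\Gamma=\lceil\gamma n\rceil$ and $b/n\to\beta$ in probability. Since $d\le1$, we may restrict $u$ to $[0,1]$. Write $w=w(u)=\bar a+(d-u)^+$, which is at most $1$. By the law of large numbers, $\Phi/n$ converges uniformly on compact sets to

$$
\varphi(\lambda,u)=\lambda(\beta-\gamma u)+\mathbb E(p-\lambda w(u))^+ .
$$

Likewise, $\Psi/n$ converges to a function $\psi\ge\varphi$. Both limits are convex in $\lambda$. For $\lambda>0$, put $r=p/\lambda-\bar a$. By (5), $\varphi$ is concave in $u$ and

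$$
\partial_u\varphi(\lambda,u)=\lambda\big(m(\lambda,u)-\gamma\big),\qquad m(\lambda,u)=\Pr[u<d<u+r]. \tag{8}
$$

**Theorem 8** *In each of the five families, let $b=\frac12\sum_i\bar a_i$ and fix $\gamma\in(0,1/10]$. Then the closed gap satisfies*

$$
\frac{z_D-z_S}{z_D-z_{OPT}}=1-O_P(n^{-1/2}).
$$

*Proof* Here $\beta=\mathbb E\bar a/2$ lies in $[0.25,0.3]$. Since $\Phi,\Psi\ge\lambda(b-\Gamma)$ for $u\in[0,1]$, the minima in (3) are attained in a fixed compact interval with probability tending to one. Hence $z_S/n$ and $z_D/n$ converge in probability to $\min_\lambda\max_u\varphi$ and $\min_\lambda\max_u\psi$. By (7), it suffices to show that these limits differ.

Suppose that both equal $v$. Let $\lambda$ minimize $\max_u\psi$, and let $u$ maximize $\min_\lambda\varphi$. The minimax theorem for $\varphi$ gives $v\le\varphi(\lambda,u)\le\psi(\lambda,u)\le v$. Also, $\varphi(\lambda,\cdot)\le\psi(\lambda,\cdot)\le v$. Thus $(\lambda,u)$ is a saddle point of $\varphi$, and $\psi(\lambda,u)=\varphi(\lambda,u)$.

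Optimality in $\lambda$ gives $\mathbb E[w\mathbf 1\{p>\lambda w\}]\le\beta$. If $\lambda\le0.1$, the left-hand side is at least $\mathbb E[\bar a\mathbf 1\{p>0.1\}]$, which is at least $0.45$ in each family. Hence $\lambda>0.1$, and optimality in $\lambda$ also gives

$$
\beta\le\gamma u+\mathbb E[w\mathbf 1\{p\ge\lambda w\}].
$$

If $u=0$, then $m(\lambda,0)\le\gamma$ by (8), and so $\beta\le\Pr[d=0]+m(\lambda,0)\le0.2$. This is false. Therefore $u>0$, and $m(\lambda,u)\ge\gamma>0$ by (8).

Let $K$ be the part of the support of $(\bar a,p)$ on which $\bar a<1-u$. Since $m(\lambda,u)>0$, it contains a point with $p>\lambda\bar a$. In each family, $K$ is convex and contains a point with $p\le0.1<\lambda$. The open sets $\{p>\lambda\bar a\}$ and $\{p<\lambda\}$ cover $K$, so they meet in $K$. Thus, with positive probability, $\bar a<1-u$ and $0<r<1-\bar a$. It follows that, with positive probability, $r>0$ and $d>\max\{u,r\}$.

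For such an item, choosing $x=u/d$ in the definition of $\Psi$ gives the value $\lambda ru/d>0$. This exceeds the item's contribution $\lambda(r-d+u)^+$ to $\Phi$, because

$$
ru/d-(r-d+u)=(d-u)(1-r/d)>0 .
$$

Hence $\psi(\lambda,u)>\varphi(\lambda,u)$, a contradiction. □

The lower bounds of Section 3 use unit profits. One might expect random profits to restore a vanishing gap, as in Lueker's theorem. We show that this is false for the family UN.

Fix $\gamma\in(0,1/4)$, and let $\lambda_0>1$ be the solution of

$$
\frac1{2\lambda_0}\int_0^{1/\lambda_0}\frac{(1-\lambda_0t)^2}{1-t}\,dt=\gamma. \tag{9}
$$

The solution exists and is unique, since the left-hand side decreases strictly from $1/4$ to $0$ on $[1,\infty)$. Put $U=1-1/\lambda_0$ and

$$
\beta_0=\int_0^{1/\lambda_0}t(1-\lambda_0t)\ln\frac1{1-t}\,dt,\qquad \sigma=\gamma+\int_0^{1/\lambda_0}\frac{t(1-\lambda_0t)}{1-t}\,dt .
$$

Let $Z(u)=(p-\lambda_0w(u))^+$, and let $G$ be the continuous centered Gaussian process with the same covariance as $Z$. Let $\widehat G$ be the least concave majorant of $G$ on $[0,U]$.

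**Theorem 9** *In the family UN, fix $\gamma\in(0,1/4)$ and let $b=\beta n$ with $\beta_0<\beta<\beta_0+\sigma U$. Put $u_0=(\beta-\beta_0)/\sigma$. Then $\Delta/\sqrt n$ converges in distribution to $\widehat G(u_0)-G(u_0)$, and this limit is positive almost surely.*

*Proof* We first describe $\varphi$ near $\lambda_0$. We have

$$
m(\lambda_0,u)=\mathbb E\,\frac{\min\{r^+,(1-\bar a-u)^+\}}{1-\bar a}.
$$

For $u\le U$, the minimum is always $r^+$, so $m(\lambda_0,u)=\gamma$ by (9). For $u>U$, the minimum is smaller with positive probability. By (8), $\varphi(\lambda_0,\cdot)$ equals a constant $\varphi_0$ on $[0,U]$ and is smaller on $(U,1]$.

Next, $\partial_\lambda\varphi=\beta-\gamma u-\mathbb E[w(1-\lambda w)^+]$, which is Lipschitz on compact sets. For $u\le U$, the variable $w(u)$ has density $u/(1-t)-\ln(1-t)$ on $[0,1/\lambda_0]$. Therefore

$$
\partial_\lambda\varphi(\lambda_0,u)=\sigma(u_0-u),\qquad 0\le u\le U .
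$$

In particular, $\lambda_0$ minimizes $\varphi(\cdot,u_0)$. It is the only minimizer, because $\partial_\lambda\varphi(\cdot,u_0)$ is strictly increasing.

Write $\Phi=n\varphi+\sqrt n\,G_n$ on $[\lambda_0/2,2\lambda_0]\times[0,1]$. Up to an $O(n^{-1/2})$ term from rounding $\Gamma$, $G_n$ is the empirical process of the bounded functions $(p-\lambda w(u))^+$. These are uniformly Lipschitz in $(\lambda,u)$, so $G_n$ converges weakly to a continuous Gaussian process (van der Vaart, 1998, Example 19.7). At $\lambda=\lambda_0$, the limit is $G$. By the almost sure representation theorem, we may couple the instances so that the convergence is uniform almost surely. For each fixed $\eta\in\mathbb R$, uniformly in $u$,

$$
\frac{\Phi(\lambda_0+\eta/\sqrt n,u)-n\varphi_0}{\sqrt n}=\sqrt n\big(\varphi(\lambda_0,u)-\varphi_0\big)+\eta\,\partial_\lambda\varphi(\lambda_0,u)+G(u)+o(1). \tag{10}
$$

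We now find the limit of $z_S$. The maximum of (10) over $u$ is a convex function of $\eta$. It converges pointwise to

$$
\max_{0\le u\le U}\{G(u)+\eta\sigma(u_0-u)\}.
$$

This limit tends to infinity as $|\eta|\to\infty$, since $0<u_0<U$. By convexity, the minima over $\eta$ converge as well. The minimum of the limit is the least value at $u_0$ of an affine majorant of $G$ on $[0,U]$. Hence

$$
(z_S-n\varphi_0)/\sqrt n\to\widehat G(u_0).
$$

Next, we find the limit of $z_B$. Let $\lambda_n$ minimize $\Phi(\cdot,u_0)$. By convexity and uniqueness, $\lambda_n\to\lambda_0$. Thus

$$
z_B\ge\Phi(\lambda_n,u_0)\ge n\varphi_0+\sqrt n\,G(u_0)+o(\sqrt n).
$$

Conversely, let $u_n$ attain $z_B$, and consider any subsequence along which $u_n\to\bar u$. For every $\eta$, we have $z_B\le\Phi(\lambda_0+\eta/\sqrt n,u_n)$. By (10) and the lower bound just proved, $\bar u\le U$ and

$$
G(u_0)\le\limsup\frac{z_B-n\varphi_0}{\sqrt n}\le G(\bar u)+\eta\sigma(u_0-\bar u)\qquad\text{for all }\eta .
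$$

This forces $\bar u=u_0$, so $(z_B-n\varphi_0)/\sqrt n\to G(u_0)$. Proposition 2 now gives the limit law.

It remains to prove positivity. For small $h>0$, let

$$
\zeta_h=Z(u_0+h)+Z(u_0-h)-2Z(u_0),
$$

and let $\xi_h$ be the same second difference of $G$. Then $\widehat G(u_0)-G(u_0)\ge\xi_h/2$. Since $\mathbb EZ$ is affine on $[0,U]$, we have $\mathbb E\zeta_h=0$ and $\operatorname{Cov}(\xi_h,\xi_{h'})=\mathbb E\zeta_h\zeta_{h'}$.

The function $Z$ has kinks only at $d-r$ and $d$. Hence $\Pr[\zeta_h\ne0]\to0$ as $h\to0$. On the other hand, $\zeta_h\ne0$ when $r>2h$ and $|d-u_0|<h/2$, an event of positive probability. By the Cauchy–Schwarz inequality, for fixed $h$,

$$
|\operatorname{Corr}(\xi_h,\xi_{h'})|\le\frac{\|\zeta_h\mathbf 1\{\zeta_{h'}\ne0\}\|_2}{\|\zeta_h\|_2}\to0\qquad\text{as }h'\to0 .
$$

For any $k$, we can therefore choose $h_1,\dots,h_k$ so that the centered jointly Gaussian variables $\xi_{h_j}$ have arbitrarily small pairwise correlations. The probability that none of them is positive is then arbitrarily close to $2^{-k}$. Thus $\Pr[\widehat G(u_0)=G(u_0)]\le2^{-k}$ for every $k$. □

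**Example 2** The value $\lambda_0=2$ corresponds to $\gamma=(2\ln2-1)/8\approx0.048$. Then $U=1/2$, $\beta_0\approx0.0125$ and $\sigma\approx0.105$. Theorem 9 applies to capacities between about 2.5% and 13% of the total nominal weight. The experiments of Joung, Oh and Lee (2023) use 50%.

Finally, consider branch-and-bound trees that branch on the variables $x_i$ and solve the strong relaxation at every node. When such a tree is finished, every leaf is infeasible or has a bound of at most $z_{OPT}$.

**Corollary 10** *(i) In the setting of Theorem 9, for every $\varepsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$ every finished tree has at least $2^{c\sqrt n}$ leaves.*

*(ii) Let the deviations be independent with a common non-concave distribution function $F$ supported in $[0,1]$. For unit profits, zero nominal weights, and suitable $\Gamma,b=\Theta(n)$, every finished tree has $2^{\Omega(n)}$ leaves with probability tending to one.*

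*Proof* In both cases, $p_i\le1$ and $\bar a_i+d_i\le1$. Consider a node that fixes $k\le b$ variables. Take an optimal solution of the root relaxation, multiply it by $1-k/b$, and overwrite the fixed entries. Since $f^L$ is non-decreasing and sublinear, the result is feasible at the node. Its value is at least $z_S-k(1+n/b)$.

Hence every leaf has depth at least $\Delta/(1+n/b)$. This also holds for leaves of depth greater than $b$, as $\Delta\le n$. The tree therefore has at least $2^{\Delta/(1+n/b)}$ leaves, and (i) follows from Theorem 9.

For (ii), choose a triple with $\delta=D(F;y_1,y,y_2)>0$, and set $\Gamma=\lceil\delta n/2\rceil$ and $b=\Gamma y$. By Proposition 4 and the law of large numbers, $\Delta\ge\delta n/3$ with probability tending to one. □

These lower bounds do not apply to methods that enumerate or branch on $u$ (Bertsimas and Sim, 2003; Büsing et al, 2023). Indeed, by Proposition 2, enumerating $u$ leaves a gap of at most $p_{\max}$.

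## 5 Conclusion

We related the integrality gap of the strong relaxation of RKP to the concave majorant of the distribution of the deviations. For independent, identically distributed deviations, the worst expected gap per item converges to $\kappa(F)$. The continuous benchmark generator produces concave distributions, and so it represents the favorable case. A comparison of formulations should also include deviations whose range is bounded away from zero. Even with the favorable generator, some capacities lead to gaps of order $\sqrt n$ and to superpolynomial trees.

Theorems 8 and 9 concern continuous data and budgets proportional to $n$. They do not predict the percentages reported for integer data with $\Gamma\le10$. It remains open whether the exponent $\sqrt n$ in Corollary 10(i) is best possible.
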